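# Random Forests Classify Sparse Parities from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests need exponentially many samples to estimate a sparse parity in squared loss, because greedy splits see no marginal signal. This leaves open whether the same barrier holds for the majority vote used in classification. We show that it does not. We analyze Breiman's algorithm with full-size bootstrap samples, $m=\lfloor d^\mu\rfloor$ candidate coordinates per node, Gini splits and fully grown trees. For a parity of $k$ out of $d$ uniform bits, its error tends to zero with $d^{2(k-\mu)+\epsilon}$ samples and trees. This exponent is sharp for the number of trees. With the customary choice $m=\lfloor\sqrt d\rfloor$, the forest learns XOR from $d^{3+\epsilon}$ samples, although each tree is asymptotically no better than a coin. The main step shows that the trees which miss the parity contribute only $n^{-1+o(1)}$ to the mean square of the vote.

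## 1 Introduction

Random forests (Breiman, 2001) are a standard method for high-dimensional classification. A basic theoretical question is which low-dimensional structures their greedy splits can find among many irrelevant coordinates.

Existing answers are of two kinds. Positive results assume that a single split makes progress, through additivity or a sufficient impurity decrease (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Mazumder and Wang, 2023; Klusowski and Tian, 2024). Negative results concern targets without this property. For XOR and other parities of Boolean inputs, Tan, Klusowski and Balasubramanian (2024) proved that greedy trees and forests need $\exp(\Omega(d))$ samples to reach small squared error. They contrast this with polynomial guarantees for neural network classifiers.

It remains to decide whether the *forest classifier* faces the same barrier. A squared-loss bound does not settle this, since a tiny average vote may have the right sign. Single-tree guarantees do not help either, since almost every tree predicts from irrelevant coordinates. One must show that these uninformative votes cancel very accurately, although all trees overfit largely the same sample.

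We resolve this question for the targets
$$\chi(x)=x_1x_2\cdots x_k,\qquad x\in\{\pm1\}^d .$$
Our contributions are the following.

- **Polynomial sample complexity.** Breiman's classifier learns every fixed-order parity from polynomially many samples. To our knowledge, no subexponential bound was known, even for XOR.
- **A sharp number of trees.** Given enough data, the error drops from $1/2$ to $0$ at $(d^k/m)^{2+o(1)}$ trees.
- **Decorrelation of fully grown trees.** The uninformative votes cancel at a nearly parametric rate, without sample splitting or small subsamples.

### 1.1 Related Work

**Voting and correlation.** Amit and Geman (1997) and Breiman (2001) relate the error of a vote to the strength and correlation of its members. We follow this viewpoint and prove quantitative bounds for both. Friedman (1997) observed that biased probability estimates can classify well. Biau, Devroye and Lugosi (2008) showed that averaging can make inconsistent rules consistent.

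**Variance of forests.** For subsamples of size $s$, the classical variance bound for U-statistics gives $O(s/n)$, which is uninformative when $s\asymp n$. Scornet, Biau and Vert (2015) treat fully grown trees under a vanishing subsampling ratio and an additional decorrelation hypothesis. Wager and Athey (2018) use small subsamples and honest trees.

**Parity learning.** Neural networks learn XOR from $\tilde O(d)$ samples (Glasgow, 2024) and $k$-parities from $\tilde O(d^{k-1})$ samples (Kou et al., 2024). Blum et al. (2024) document the difficulty of pure interactions for forests and study modified splitting rules. We keep the standard rule. Our proof adapts the coupling and symmetry argument of Tan et al. (2024) to bound the probability that a path uses specified coordinates.

### 1.2 Notations

Limits are taken as $d\to\infty$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on fixed parameters and may change between lines. A quantity is *negligible*, written $\mathrm{neg}$, if it is uniformly $O(n^{-a})$ for every fixed $a$. An event has *overwhelming probability* if its complement has negligible probability. Total variation distance is denoted by $\mathrm{TV}$.

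## 2 Statistical Framework

**Data generation.** Fix $k\ge2$, $\mu\in(0,1)$ and $\gamma>0$. Put $S=\{1,\dots,k\}$, $m=\lfloor d^\mu\rfloor$ and $n=\lceil d^\gamma\rceil$. The sample $\mathcal D$ consists of $n$ independent uniform points $X_i\in\{\pm1\}^d$ with labels $Y_i=\chi(X_i)$. The test point $X$ is an independent uniform point. We call $(X_{ij})_i$ the $j$-th *column*.

**Tree training.** Draw $n$ observations with replacement. Give each observation a weight $w_i$ equal to its multiplicity, and discard those of weight zero. Starting at the root, process each node as follows.

1. If its labels agree, make it a leaf.
2. Otherwise, draw a uniform set of $m$ candidate coordinates. If all are constant on the node, make it a leaf.
3. Otherwise, split on the nonconstant candidate with the largest weighted Gini decrease.

A leaf predicts its weighted majority label. All ties are broken uniformly at random. The resulting prediction is $T(x)\in\{\pm1\}$.

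**Forest.** The classifier $\hat g_B$ is the majority vote of $B$ trees drawn independently given $\mathcal D$. We write $F(x)=\mathbb E[T(x)\mid\mathcal D]$ for the mean vote.

## 3 Main Result

**Theorem 1.** *Let $\gamma>2(k-\mu)$ and fix $\beta>0$.*

1. *If $\beta>2(k-\mu)$ and $B\ge d^\beta$, then $\mathbb P(\hat g_B(X)\ne\chi(X))\le d^{-c}$ for large $d$.*
2. *If $\beta<2(k-\mu)$ and $B\le d^\beta$, then $\mathbb P(\hat g_B(X)\ne\chi(X))\to1/2$.*

**Remark 1 (Sample complexity).** For $m=\lfloor\sqrt d\rfloor$, it suffices to have $d^{2k-1+\epsilon}$ samples and trees. Training therefore takes polynomial time.

**Remark 2 (Comparison with squared loss).** The proof gives $\mathbb E|F(X)|\to0$. Thus a single tree has error $1/2+o(1)$, and $\mathbb E(F(X)-\chi(X))^2\to1$, in agreement with Tan et al. (2024). For classification, however, the gap between forests and neural networks on parities is at most polynomial.

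A depth limit makes the guarantee robust to label noise.

**Corollary 1.** *Suppose that training labels are flipped independently with a fixed probability $\rho\in(0,1/2)$. For every sufficiently small fixed $\eta>0$, part 1 of Theorem 1 holds for trees stopped at depth $\lfloor(1-\eta)\log_2n\rfloor+k$.*

## 4 Proof Outline

**Additional notation.** For a fixed $\eta\in(0,1/2)$, set
$$\alpha=\frac m{d^k},\qquad L=\lceil\log n\rceil,\qquad H=L^2,\qquad D=\lfloor(1-\eta)\log_2n\rfloor,\qquad \lambda_t=n2^{-t}.$$
Then $n^\eta\le\lambda_D<2n^\eta$.

Multiplying every input coordinatewise by $x$, and every label by $\chi(x)$, preserves the sample law and all Gini decreases. We may therefore take the test point to be $(1,\dots,1)$ and follow only its path.

The candidate sets $M_0,M_1,\dots$ along this path can be drawn in advance. Break ties using independent uniform marks, one for each depth and coordinate. Columns are *ranked* by Gini decrease and then by mark, with constant columns last.

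A path that uses all of $S$ predicts correctly. Hence the margin decomposes as
$$\chi F=p+r,\tag{1}$$
where
$$p=\mathbb P(\text{the path uses all of }S\mid\mathcal D),\qquad r=\mathbb E[T\,\mathbf 1\{\text{the path omits part of }S\}\mid\mathcal D].$$

**Roadmap.** We first show that the signal $p$ has order $\alpha$, up to logarithms. We then show that the remainder $r$ has size at most $n^{-1/2+o(1)}$. Both steps use two trees grown on the same data.

**Definition 1 (Shared and private coordinates).** Given the candidate sets $(M_t)_{t<H}$ and $(M'_t)_{t<H}$ of two trees, a coordinate outside $S$ is *shared* if it occurs in at least two of these $2H$ sets. Let $W$ be the set of shared coordinates. The coordinates in $P_t=M_t\setminus(S\cup W)$ are *private* at depth $t$.

A private column is inspected only once, so its entries are fresh fair signs at that moment.

### 4.1 The Signal

**Lemma 1 (Probability of finding the parity).** *We have $\mathbb Ep\le L^C\alpha$. If $\gamma>2\mu(k-1)$, then also $\mathbb P(p<\alpha/2)\le d^{-c}$.*

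At prescribed depths, each of the first $k-1$ relevant coordinates is chosen by chance, with probability about $1/d$. The last is chosen whenever it is offered, which has probability $m/d$. We obtain concentration by placing these splits so deep that two trees almost never share a training point there.

### 4.2 The Remainder

The *type* of a training point is $\theta=(z,w)$, where $z$ is its restriction to $S$ and $w$ is its weight. Let $R\subseteq S\cup W$ record which of these coordinates the path has used. A type is *compatible* with $R$ if $1\le w\le L$ and $z_j=1$ for $j\in R\cap S$. For such types, put
$$\lambda_{t,\theta}=\lambda_t\,2^{-|S\setminus R|}\frac{e^{-1}}{w!},\qquad \sigma_{t,\theta}=\sqrt{\lambda_{t,\theta}}+L.$$

**Definition 2 (Typical counts).** A vector $N=(N_\theta)$ of type counts is *$(t,R)$-typical* if it is supported on compatible types and $|N_\theta-\lambda_{t,\theta}|\le L\sigma_{t,\theta}$ for each of them.

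We compare the path with a surrogate chain that uses only private columns. Its kernel $K_t$ draws $|P_t|$ uniform columns, selects the highest ranked, and returns the type counts of the points with entry $+1$. Write $K_{s,t}=K_s\cdots K_{t-1}$.

**Lemma 2 (Mixing of the counts).** *Assume $S\not\subseteq R$, and $2\le|P_i|\le d$ for all $i<D$. For $s\le t\le D$ and $(s,R)$-typical $N,N'$,*
$$\mathrm{TV}\big(K_{s,t}(N,\cdot),K_{s,t}(N',\cdot)\big)\le L^C2^{-(t-s)/2}.$$

Dependence on the shared columns decays at the same rate. A private split sends the test point to either child with equal probability, and the children contain disjoint rows. Averaging over them halves the variance. Combining the two effects over $D$ levels gives our main estimate.

**Lemma 3 (Decorrelation).** *For every $\gamma>0$ and $\eta\in(0,1/2)$, we have $\mathbb Er^2\le L^Cn^{\eta-1}$.*

### 4.3 Conclusion: Proof of Theorem 1

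Choose $\eta$ so that $\gamma(1-\eta)>2(k-\mu)$. Lemma 3 then gives $\mathbb Er^2\le d^{-c}\alpha^2$. Since $k-\mu>\mu(k-1)$, both parts of Lemma 1 apply. By (1) and Markov's inequality,
$$\mathbb P(\chi F<\alpha/4)\le d^{-c}.$$
Given the data and test point, the votes are independent. When $\chi F\ge\alpha/4$, Hoeffding's inequality bounds the error by $\exp(-B\alpha^2/32)$. This proves part 1.

For part 2, the divergence of a sign with mean $F$ from a fair sign is at most $F^2$. By Pinsker's inequality, the $B$ votes are within total variation $\sqrt B\,|F|$ of fair signs. The error therefore differs from $1/2$ by at most
$$\sqrt B\,\big(\mathbb Ep+(\mathbb Er^2)^{1/2}\big)\le L^C\sqrt B\,\alpha\to0.\qquad\square$$

## 5 Discussion

A forest can classify a pure interaction long before its individual trees can. A fraction of about $m/d^k$ of the trees decides the vote, because the others nearly cancel.

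We have proved that the exponent $2(k-\mu)$ is optimal for the number of trees. We have not proved that it is optimal for the sample size. The argument also uses Boolean inputs, the sign symmetry of parities, and $\mu<1$. Continuous inputs, general sparse targets and bagging with $m=d$ require further work.

# Supplementary Materials

## A Preliminary Lemmas

**Lemma 4 (Depth).** *The path has fewer than $H$ splits with overwhelming probability.*

*Proof.* Take the test point uniform. No coordinate repeats on a path, so each node of depth $H$ has probability $2^{-H}$. There are at most $n$ such nodes. $\square$

**Lemma 5 (Candidate sets).** *Let $\delta=d^{-\min(\mu,1-\mu)/2}$.*

*(a) With overwhelming probability, each of the $2H$ candidate sets has at most $\delta m$ shared coordinates. This also holds conditionally on their intersections with $S$. On this event, $|P_t|\ge m/2$ and*
$$\frac{|M_t\cap W|}{|P_t|+1}\le2\delta.\tag{2}$$

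*(b) For some constant $q$, fewer than $q$ of the sets meet $S$, with probability at least $1-n^{-2}$.*

*Proof.* Condition on one set's intersection with $S$ and on all the other sets. Its number of shared coordinates is hypergeometric, with mean at most $2Hm^2/(d-k)=o(\delta m)$. Chernoff's bound gives failure probability at most $2^{-\delta m}$, which is negligible. A union bound proves (a). The failure probability in (b) is at most $(2Hkm/d)^q$. $\square$

**Lemma 6 (Typical nodes).**

*(a) The root counts are $(0,\emptyset)$-typical with overwhelming probability.*

*(b) If $N$ is $(t,R)$-typical, a uniform column gives two $(t+1,R)$-typical children with overwhelming probability. A split on $j\in S\setminus R$ gives a $(t+1,R\cup\{j\})$-typical child on the side $+1$.*

*(c) With overwhelming probability, every subcube of codimension at most $D+2k+1$ contains a point of positive weight.*

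*Proof.* (a) Bootstrap weights are independent Poisson$(1)$ variables conditioned on having sum $n$, an event of probability at least $1/(e\sqrt n)$. It thus suffices to consider Poisson weights. Their maximum exceeds $L$ with probability at most $n/L!$. Each $N_\theta$ is binomial with mean $\lambda_{0,\theta}$, and Bernstein's inequality bounds its failure probability by $2e^{-L^2/2}$.

(b) Typicality implies $\sqrt{N_\theta}\le\sigma_{t,\theta}$. A child count is therefore within $L\sigma_{t,\theta}/20$ of $N_\theta/2$, except with probability $2e^{-L^2/200}$. Its distance from $\lambda_{t+1,\theta}$ is then at most $0.55L\sigma_{t,\theta}\le L\sigma_{t+1,\theta}$. A relevant split leaves both the count and the reference value of each surviving type unchanged.

(c) By (a), at least $n/2$ points have positive weight with overwhelming probability. Given such weights, each subcube is missed with probability at most $e^{-cn^\eta}$. There are $e^{O(L^2)}$ subcubes to consider. $\square$

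By a union bound, (b) holds simultaneously for up to $d$ uniform columns. In particular, it applies to the winning column.

## B Analysis of the Signal

### B.1 Upper Bound in Lemma 1

Suppose that the path uses all of $S$, finishing with coordinate $\ell$ at depth $t<H$. Then $\ell\in M_t$. The first $t$ splits include $S\setminus\{\ell\}$ and agree with those of the path grown with $\ell$ deleted from all candidate sets.

The labels and the columns other than $\ell$ are independent fair signs. The law of this modified path is therefore invariant under permutations of the other $d-1$ coordinates. Its first $t$ splits contain $S\setminus\{\ell\}$ with probability at most $(H/(d-1))^{k-1}$, and they are independent of $M_t$. Summing over $\ell,t$ and using Lemma 4 gives
$$\mathbb Ep\le kH\,\frac md\Big(\frac H{d-1}\Big)^{k-1}+\mathrm{neg}\le L^C\alpha.$$

### B.2 Lower Bound in Lemma 1

In this subsection, choose $\eta$ so that $\gamma(1-2\eta)>2\mu(k-1)$. Consider the schedule
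$$M_t\cap S=\emptyset\quad(t<D),\qquad M_{D+i-1}\cap S=\{i\}\quad(1\le i\le k).\tag{3}$$
It has probability $(1-o(1))(m/d)^k$. Let $\mathbb Q$ be the law conditioned on (3) for both trees.

Let $\mathcal E$ be the event that the path splits on $i$ at depth $D+i-1$ for every $i<k$, and put $\varphi=\mathbb Q(\mathcal E\mid\mathcal D)$. Before depth $D+k-1$, column $k$ is not inspected. The labels and inspected columns are thus independent fair signs.

**First moment.** Fix candidate sets satisfying Lemma 5(a). For $i<k$, set $G_i=\{i\}\cup P_{D+i-1}$, so that $(1-\delta)m\le|G_i|\le m$. Permuting columns and marks within each $G_i$ shows that $\mathcal E$ has probability
$$\prod_{i<k}|G_i|^{-1}\cdot\mathbb Q\big(\text{the split at depth }D+i-1\text{ is in }G_i\text{ for all }i<k\mid M,M'\big).$$
By Lemma 6(c), all these splits take place with overwhelming probability.

If a shared coordinate $j$ wins at one of these depths $t$, the node is the same as when $j$ is deleted from all earlier candidate sets. On that modified node, column $j$ and the private columns are independent and uniform. Hence $j$ wins with probability at most $1/(|P_t|+1)$. By (2),
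$$\mathbb E\varphi\ge(1-O(\delta))\,m^{1-k}.\tag{4}$$

**Overlap of two nodes.** Let $J,J'$ be the sets of training indices in the two nodes of depth $D$. Take a set to be empty if its path stops earlier. To bound their overlap, return to a uniform test point and reveal its coordinates as they are used.

A fixed training point follows the first path for $D$ steps with probability at most $2^{-D}$. At each step of the second path, the candidate set meets the first $D$ split coordinates of the first path with probability at most $Dm/(d-k)$. Otherwise, any split uses an unrevealed coordinate, and the training point survives with probability $1/2$. Therefore
$$\mathbb Q(J\cap J'\ne\emptyset)\le n2^{-D}\Big(\frac12+\frac{Dm}{d-k}\Big)^D\lesssim n^{2\eta-1}.\tag{5}$$

**Second moment.** Fix candidate sets satisfying Lemma 5(a). Condition on the labels, both sets of weights, and all columns and marks attached to depths below $D$. This determines $J,J'$. The columns $1,\dots,k-1$ and the later private columns remain independent and uniform.

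The event $\mathcal E$ implies the following event $\tilde{\mathcal E}$: for each $i<k$, column $i$ ranks first in $G_i$ on the points of $J$ with $x_1=\dots=x_{i-1}=1$. Successive conditioning and exchangeability show that $\tilde{\mathcal E}$ has conditional probability $\prod_{i<k}|G_i|^{-1}$.

If $J$ and $J'$ are disjoint, the corresponding events for the two trees depend on disjoint random variables. By (5) and the choice of $\eta$,
$$\mathbb E\varphi^2\le(1+O(\delta))\,m^{2-2k}+O(n^{2\eta-1})\le(1+d^{-c})\,m^{2-2k}.$$
Together with (4), Chebyshev's inequality gives $\varphi\ge\frac34m^{1-k}$ with probability at least $1-d^{-c}$.

**The last split.** On $\mathcal E$ and the event of Lemma 6(c), coordinate $k$ is the only coordinate that separates the labels perfectly at depth $D+k-1$. It is therefore selected. Consequently,
$$p\ge(1-o(1))(m/d)^k\big(\varphi-\mathbb P(\text{the event of Lemma 6(c) fails}\mid\mathcal D)\big).$$
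The subtracted term has negligible mean. Markov's inequality completes the proof. $\square$

## C Analysis of the Remainder

### C.1 Proof of Lemma 2

In Steps 1–4, fix a depth $t<D$ and write $\lambda=\lambda_t\ge n^\eta$. All starting counts are typical.

**Step 1: The score.** Let $A_\pm$ be the total weights of the two labels, and let $A=A_++A_-$. Since $S\not\subseteq R$, typicality gives $A_\pm=(1/2+o(1))\lambda$. For a column $\xi$, put $V_\pm=\sum_{i:Y_i=\pm1}w_i\xi_i$. Up to a factor common to all columns, its Gini decrease is $\zeta^2$, where
$$\zeta=\frac{A_-V_+-A_+V_-}{\sqrt{A\,(A^2-(V_++V_-)^2)}}.$$
We call $|\zeta|$ its score.

By Hoeffding's inequality, all private columns satisfy $|V_\pm|\le L^2\sqrt\lambda$ with overwhelming probability. On the convex region $A_\pm\in[\lambda/4,\lambda]$, $|V_\pm|\le3L^2\sqrt\lambda$, differentiation gives
$$\frac{\partial\zeta}{\partial V_+}\asymp\lambda^{-1/2},\qquad \Big|\frac{\partial\zeta}{\partial V_-}\Big|\lesssim\lambda^{-1/2},\qquad \Big|\frac{\partial\zeta}{\partial A_\pm}\Big|\lesssim\frac{L^2}\lambda.\tag{6}$$

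**Step 2: The winning gap.** We claim that, for $\varepsilon\ge\lambda^{-1/2}$,
$$\mathbb P(\text{the two best scores differ by at most }\varepsilon)\lesssim L\varepsilon.\tag{7}$$
This is a discrete counterpart of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015).

Choose a compatible type of label $+1$ and weight one. Its count $N_*$ satisfies $N_*\asymp\lambda$. Fix a column $j$, and condition on its entries outside this type and on all other columns. Let $g$ be the best competing score.

Outside a negligible event, the conditioned contributions to $V_\pm$ have size at most $L^2\sqrt\lambda$. The score now depends only on the number $\kappa\sim\mathrm{Bin}(N_*,1/2)$ of positive entries in the chosen type. We may also discard the negligible event $|\kappa-N_*/2|>L\sqrt{N_*}$.

By (6), at most $C\varepsilon\sqrt\lambda$ remaining values of $\kappa$ give a score in $[g,g+\varepsilon]$. Starting from any such value, consider the next $\lfloor\sqrt{N_*}/L\rfloor$ values in the direction that increases $|\zeta|$. They all give scores strictly above $g$. Their probabilities are within a constant factor of the starting probability, since consecutive binomial probabilities there have ratio $1+O(L/\sqrt{N_*})$. Averaging over the conditioning gives
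$$\mathbb P(g\le|\zeta_j|\le g+\varepsilon)\lesssim L\varepsilon\,\mathbb P(j\text{ is the strict winner})+\mathrm{neg}.$$
The strict-winner events are disjoint. Summing over $j$ proves (7).

**Step 3: Coupling two nodes.** Let $N\ne N'$ and $\Delta=\sum_\theta|N_\theta-N'_\theta|$. Typicality gives $\Delta\le L^C\sqrt\lambda$. Identify $\min(N_\theta,N'_\theta)$ points of each type, and draw columns on the union of the two nodes.

The label weights differ by at most $L\Delta$. With overwhelming probability, the sums $V_\pm$ differ by at most $L^2\sqrt\Delta$ in every column. By (6), corresponding scores differ by $O(L^2\sqrt{\Delta/\lambda})$. Thus (7) yields
$$\mathbb P(\text{the winners differ})\lesssim L^3\sqrt{\Delta/\lambda}.\tag{8}$$

**Step 4: Smoothing in one step.** We claim that
$$\mathrm{TV}\big(K_t(N,\cdot),K_t(N',\cdot)\big)\le L^C\sum_\theta\frac{|N_\theta-N'_\theta|}{\sigma_{t,\theta}}.\tag{9}$$
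Typical counts form a box, so it suffices to treat $N'=N+e_\theta$, which adds one point of type $\theta$. The claim is trivial if $\lambda_{t,\theta}<L^4$. Otherwise, $N_\theta\asymp\sigma_{t,\theta}^2\lesssim\lambda$.

Let $\hat N$ have law $\pi=K_t(N,\cdot)$. By (8), the law $K_t(N',\cdot)$ is within $O(L^3/\sqrt\lambda)$ of that of $\hat N+be_\theta$, where $b$ is an independent fair bit. It remains to compare $\hat N$ with $\hat N+e_\theta$.

Call a matrix of private columns *regular* if all its columns satisfy $|V_\pm|\le L^2\sqrt\lambda$, its winning gap exceeds $L^2/\sqrt\lambda$, and $|\hat N_\theta-N_\theta/2|\le L\sqrt{N_\theta}$. By (7), regularity fails with probability $O(L^3/\sqrt\lambda)$. Let $\pi^\circ(\nu)$ be the probability that the matrix is regular and $\hat N=\nu$.

In such a matrix, change one negative entry of type $\theta$ in the winning column to $+1$. There are $N_\theta-\nu_\theta$ choices. The score moves by $O(L/\sqrt\lambda)$, so the same column remains the strict winner. Each resulting matrix has at most $\nu_\theta+1$ preimages. Since all matrices are equally likely,
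$$\pi(\nu+e_\theta)\ge\frac{N_\theta-\nu_\theta}{\nu_\theta+1}\,\pi^\circ(\nu)\ge\Big(1-\frac{CL}{\sqrt{N_\theta}}\Big)\pi^\circ(\nu).$$
It follows that $\sum_\nu(\pi(\nu)-\pi(\nu+e_\theta))_+\lesssim L^3/\sigma_{t,\theta}$. This proves (9).

**Step 5: Several steps.** The case $s=t$ is trivial. Suppose next that $\tau=t-s\ge1$ and $2^\tau\le n^{\eta/2}$. Use the coupling of Step 3 for $\tau-1$ steps. Declare failure if the winners differ or either chain becomes atypical. By (8) and Lemma 6(b), failure has probability at most
$$L^Cn^{-\eta/4}\le L^C2^{-\tau/2}.$$

Negating all columns preserves both winners and exchanges their children. Hence, on the event that the winners agree, each unmatched point survives with probability $1/2$. The expected discrepancy in type $\theta$ at depth $t-1$, restricted to success, is therefore at most
$$2^{-(\tau-1)}\,2L\sigma_{s,\theta}\le2L\,2^{-(\tau-1)/2}\sigma_{t-1,\theta}.$$
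There are at most $2^kL$ types. Applying (9) at the last step proves the lemma for these short intervals.

A general interval splits into $O(1/\eta)$ short ones. Use maximal couplings successively, keeping the chains together once they meet. The bounds multiply, apart from the negligible probability of becoming atypical. Since the number of factors is bounded, the result is $L^C2^{-(t-s)/2}$. $\square$

### C.2 Backward Recursion

Fix candidate sets satisfying both parts of Lemma 5, and fix $\ell\in S$. Define
$$U_\ell=T\,\mathbf 1\{\text{the path has fewer than }H\text{ splits, and }\ell\text{ is the smallest unused element of }S\}.$$

A *state* is a triple $(R,N,\Xi)$. Here $R\subseteq S\cup W$ records the coordinates already used, $N$ gives the type counts, and $\Xi$ contains the node's entries in the columns $W\setminus R$.

Private columns are fresh at every step, so the state process is Markov. Let $f_t(R,N,\Xi)$ be the expected value of $U_\ell$ when the path is continued from this state at depth $t$. Set $f_t=0$ on empty nodes. Then $|f_t|\le1$, and $f_t=0$ if $\ell\in R$.

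Taking $\Xi$ to have independent uniform entries, define
$$\bar f_t=\mathbb E_\Xi f_t,\qquad f_t^\circ=f_t-\bar f_t,\qquad u_t=\max|\bar f_t|,\qquad v_t=\max\|f_t^\circ\|_{L^2(\Xi)}.$$
The maxima range over all $R$ and all $(t,R)$-typical $N$. The uniform law only serves to define these norms. We do not assume that shared columns remain uniform along the actual path. Put $a_t=u_t+v_t$.

**Lemma 7 (One step).** *For $t<D$, we have $a_t\le Ca_{t+1}+\mathrm{neg}$. If $M_t\cap S=\emptyset$, then*
$$v_t\le2^{-1/2}v_{t+1}+3\sqrt\delta\,a_{t+1}+\mathrm{neg},\tag{10}$$
*and, on typical counts,*
$$|\bar f_t-K_t\bar f_{t+1}|\le3\sqrt\delta\,a_{t+1}+\mathrm{neg}.\tag{11}$$

*Proof.* Fix $R$ with $\ell\notin R$ and a typical $N$. The node has both labels, and the probability that all private columns are constant is negligible.

Let $Z$ collect the private columns and all marks at this depth. Let $I$ be the positive side of the best private column. Let $\Omega$ be the event that an unused shared candidate outranks every private column. By exchangeability and (2), $\mathbb P_{\Xi,Z}(\Omega)\le2\delta$.

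For an unused shared candidate $j$, the event that it outranks the private columns depends only on column $j$ and $Z$. Given these, the other columns of $\Xi$ are uniform. Lemma 6(b) therefore gives
$$\sum_j\mathbb E\big[\mathbf 1\{j\text{ outranks }P_t\}\,f_{t+1}(\text{child of }j)^2\big]\le2\delta\,a_{t+1}^2+\mathrm{neg}.\tag{12}$$
The child $I$, and each of the at most $k$ children of relevant coordinates, have mean square at most $a_{t+1}^2+\mathrm{neg}$. Summing these bounds and using Jensen's inequality proves the first claim.

Now suppose $M_t\cap S=\emptyset$. Negating all private columns preserves $\Omega$ and exchanges $I$ with $I^c$. With
$$\psi=\tfrac12\big(f_{t+1}^\circ(I)+f_{t+1}^\circ(I^c)\big),$$
we obtain
$$f_t=K_t\bar f_{t+1}+\mathbb E_Z[\mathbf 1_{\Omega^c}\psi]-\mathbb E_Z[\mathbf 1_\Omega\bar f_{t+1}(I)]+\mathbb E_Z[\mathbf 1_\Omega f_{t+1}(\text{child})]+\mathrm{neg}.\tag{13}$$

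Given $Z$, the two terms of $\psi$ are centered and depend on disjoint rows of $\Xi$. Thus
$$\mathbb E\psi=0,\qquad \mathbb E\psi^2\le v_{t+1}^2/2+\mathrm{neg}.$$
The second term of (13) therefore has $L^2$ norm at most $v_{t+1}/\sqrt2+\mathrm{neg}$. Its mean is $-\mathbb E[\mathbf 1_\Omega\psi]$, whose absolute value is at most $\sqrt{2\delta}\,v_{t+1}+\mathrm{neg}$.

The third term has $L^2$ norm at most $\sqrt{2\delta}\,u_{t+1}+\mathrm{neg}$. By (12), the fourth has norm at most $\sqrt{2\delta}\,a_{t+1}+\mathrm{neg}$. The first term does not depend on $\Xi$. Taking centered norms gives (10), and taking means gives (11). $\square$

### C.3 Conclusion: Proof of Lemma 3

**Step 1: Symmetry.** For $\ell\notin R$, let $\iota$ negate coordinate $\ell$ of every point, and hence every label. This preserves all ranks and the set of typical counts. The path is unchanged unless it splits on $\ell$, in which case $U_\ell=0$ before and after the transformation. Thus $\bar f_t$ is odd under $\iota$. Moreover, $K_t$ commutes with $\iota$.

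For any odd function $h$ bounded by $2$,
$$2K_{s,t}h(N)=K_{s,t}h(N)-K_{s,t}h(\iota N).$$
For typical $N$, Lemmas 2 and 6(b) imply
$$|K_{s,t}h(N)|\le L^C2^{-(t-s)/2}\max_{(t,R)\text{-typical}}|h|+\mathrm{neg}.\tag{14}$$

**Step 2: Contraction.** Suppose that $s<t\le D$ and that $M_s,\dots,M_{t-1}$ avoid $S$. The functions $h_i=\bar f_i-K_i\bar f_{i+1}$ are odd, and
$$\bar f_s=K_{s,t}\bar f_t+\sum_{i=s}^{t-1}K_{s,i}h_i.$$
Apply (11) and (14) to this identity, and iterate (10). Adding the resulting bounds gives
$$2^{(t-s)/2}a_s\le L^Ca_t+L^C\sqrt\delta\sum_{i=s+1}^t2^{(t-i)/2}a_i+\mathrm{neg}.$$
The same inequality holds at every starting depth in $[s,t]$. Since $DL^C\sqrt\delta\to0$, we can take the maximum over starting depths and absorb the sum. This yields
$$a_s\le L^C2^{-(t-s)/2}a_t+\mathrm{neg}.$$

Fewer than $q$ candidate sets meet $S$. Each of these steps costs a constant factor by Lemma 7, and they separate at most $q$ intervals of the preceding kind. Since $a_D\le2$, we conclude that $a_0\le L^C2^{-D/2}$.

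At the root, $\Xi$ is indeed uniform and independent of $N$. By Lemma 6(a),
$$\mathbb Ef_0^2\le L^C2^{-D}\le L^Cn^{\eta-1}.\tag{15}$$

**Step 3: Two trees.** Let $U'_\ell$ be the corresponding output of the second tree. Keep the candidate sets fixed, and let $\mathcal G$ be generated by the columns in $S\cup W$.

Given $\mathcal G$, the outputs are independent, since they use disjoint private columns and independent weights and tie-breaks. Each conditional mean is obtained by averaging that tree's $f_0$ over its weights. By Cauchy–Schwarz, Jensen's inequality and (15),
$$|\mathbb E[U_\ell U'_\ell\mid M,M']|\le L^Cn^{\eta-1}.$$
Candidate sets excluded by Lemma 5 have probability at most $n^{-2}+\mathrm{neg}$. Averaging over all candidate sets gives
$$\mathbb E\big[\mathbb E[U_\ell\mid\mathcal D]^2\big]=\mathbb E[U_\ell U'_\ell]\le L^Cn^{\eta-1}.$$
Finally, Lemma 4 shows that $r-\sum_{\ell\in S}\mathbb E[U_\ell\mid\mathcal D]$ has negligible mean square. Summing over the $k$ values of $\ell$ proves the lemma. $\square$

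## D Proof of Corollary 1

Choose $\eta$ so that $\gamma(1-\eta)>2(k-\mu)$ and $\gamma(1-2\eta)>2\mu(k-1)$. The trees now stop at depth $D+k$.

Include the observed label $y$ in the type, and multiply $\lambda_{t,\theta}$ by $1-\rho$ if $y=\chi(z)$ and by $\rho$ otherwise. Let $\iota$ negate both $z_\ell$ and $y$. Lemma 6 holds with the same proof. Labels remain balanced whenever $S\not\subseteq R$, and the depth limit preserves the symmetry. Appendix C therefore applies unchanged and gives Lemma 3.

Condition on weights bounded by $L$. Apply Bernstein's inequality and a union bound over both labels and the $e^{O(L^2)}$ subcubes of Lemma 6(c). With overwhelming probability, the weight of each label in each subcube is $1+o(1)$ times its expectation.

On this event, consider a node that fixes $1,\dots,k-1$ but not $k$. Splitting on $k$ gives label proportions $\rho+o(1)$ and $1-\rho+o(1)$. Every other nonconstant candidate gives proportions $1/2+o(1)$. Thus $k$ wins when offered, which is the last step of Appendix B.2. Its moment calculations are unchanged, because the labels remain independent of the columns other than $k$.

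On the same event, every leaf that fixes all of $S$ has the correct majority. Hence (1) holds up to a term of negligible mean absolute value. The argument of Section 4.3 proves the corollary. $\square$
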